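# A short proof of stability for minimax stochastic programs under inner approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riis and Andersen proved that a minimax stochastic program with jointly continuous objective, localized to a compact set of decisions, is stable when its class of distributions is approximated from within in the sense of weak convergence. Optimal values converge, optimal solutions approach the true solution set, and complete local minimizing sets persist. We obtain all three conclusions from a single passage to the limit in an inequality with fixed right-hand side. The proof selects no minimizers and no worst-case distributions, quotes no convergence theorem, and needs only lower semicontinuity. The same argument justifies discretizing the support in models with bounded, lower semicontinuous recourse cost, provided that the support is compact and the moment inequalities are continuous and strictly feasible.

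*Keywords:* Stochastic Programming; Minimax Problems; Stability; Level Sets; Integer Recourse.

## 1 Introduction

A decision maker who knows only that the distribution of the data lies in a certain class may plan against the least favourable member of that class. Let $X\subseteq\mathbb R^{n_1}$ be a closed set of decisions, let $\mathcal P(\mathbb R^N)$ denote the Borel probability measures on $\mathbb R^N$, and let $\mathcal Q(x,\mu)\in\mathbb R$ be the cost of decision $x$ under distribution $\mu$. A class $\mathcal A\subseteq\mathcal P(\mathbb R^N)$ then gives rise to the problem

$$MMP(\mathcal A)\qquad \min_{x\in X}\ \sup_{\mu\in\mathcal A}\mathcal Q(x,\mu). \tag{1.1}$$

In computations $\mathcal A$ is replaced by more manageable subclasses $\mathcal A_n$. The main stability theorem of Riis and Andersen [7, Proposition 2.1] says that this is harmless in the limit, on a compact set of decisions, if $\mathcal Q$ is continuous and the subclasses approximate every member of $\mathcal A$. It is the basis for the finite-support assumption in their algorithms, and it is the theorem we reprove here.

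Stability of (1.1) has since been studied by, among others, Dupačová [3] for perturbed moment information and Sun and Xu [12] for classes built from samples. A general framework is provided by lopsided convergence, for which we refer to Jofré and Wets [5] and Royset and Wets [10, 11]. Specializing that framework gives the shortest earlier route to the theorem known to us. One first shows that the worst-case objectives epi-converge. One then applies the results on convergence of infima and minimizers found in Rockafellar and Wets [9, Chapter 7], and finally converts their statement about cluster points into statements about whole solution sets.

We show that the analysis of minimizers can be left out altogether. An inner approximation cannot raise the optimal value, so a decision is not optimal for $MMP(\mathcal A_n)$ once its approximate cost exceeds the *true* optimal value, which does not depend on $n$. It is therefore enough to know that a strict lower bound on a compact set survives approximation, and the three conclusions correspond to three choices of the compact set.

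The ingredients are classical, and our contribution is only their arrangement. Lemma 2.1 below is an instance of the compact-set criterion for lower epi-limits [9, Proposition 7.29]; see also Beer, Rockafellar and Wets [1] on level sets. Its proof is the limit argument familiar from semi-infinite programming, as in Blankenship and Falk [2]. The device of removing a neighbourhood of the solution set appears already in Wald's consistency proof [13]. None of these results is assumed.

Section 2 proves the theorem, compares the proof with the earlier ones, and recovers the other two stability results of [7]. Section 3 applies the argument to recourse models, and Section 4 concludes.

## 2 Stability

Throughout, $V\subseteq\mathbb R^{n_1}$ is a bounded open set, so that $K:=X\cap\operatorname{cl}V$ is compact. To avoid trivialities, $K$ and $\mathcal A$ are non-empty. Put

$$f(x):=\sup_{\mu\in\mathcal A}\mathcal Q(x,\mu),\qquad \varphi_V(\mathcal A):=\inf_{x\in K}f(x),\qquad \Psi_V(\mathcal A):=\{x\in K\mid f(x)=\varphi_V(\mathcal A)\},$$

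where infinite values are allowed. Define $f_n$, $\varphi_V(\mathcal A_n)$ and $\Psi_V(\mathcal A_n)$ in the same way from classes $\mathcal A_n\subseteq\mathcal P(\mathbb R^N)$, and abbreviate the optimal values to $\varphi$ and $\varphi_n$. In the terminology of Robinson [8] and Klatte [6], $\Psi_V(\mathcal A)$ is a *complete local minimizing (CLM) set* with respect to $V$ if $\Psi_V(\mathcal A)\subseteq V$. Weak convergence is denoted by $\xrightarrow{w}$.

We use the following assumptions.

**(A1)** $\mathcal A_n\subseteq\mathcal A$ for all $n$.

**(A2)** For every $\mu\in\mathcal A$ there are $\mu_n\in\mathcal A_n$ with $\mu_n\xrightarrow{w}\mu$.

**(A3)** $\mathcal Q(x,\mu)\le\liminf_k\mathcal Q(x_k,\mu_k)$ whenever $x_k\to x$ in $X$ and $\mu_k\xrightarrow{w}\mu\in\mathcal A$.

Riis and Andersen assume (A1), (A2), a converse of (A2), and continuity of $\mathcal Q$ at the points of $X\times\mathcal A$, which implies (A3). Proposition 2.1 below therefore contains their theorem.

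**Lemma 2.1.** *Assume (A2) and (A3). Let $C\subseteq X$ be compact and let $t\in[-\infty,\infty]$. If $f>t$ on $C$, then $f_n>t$ on $C$ for all large $n$.*

*Proof.* Otherwise there are points $x_n\in C$ with $f_n(x_n)\le t$ for infinitely many $n$, and a subsequence of them converges to some $x\in C$. For any $\mu\in\mathcal A$, with $\mu_n$ as in (A2), we have along this subsequence

$$\mathcal Q(x,\mu)\le\liminf\mathcal Q(x_n,\mu_n)\le t.$$

Hence $f(x)\le t$, contrary to hypothesis. □

**Proposition 2.1.** *Assume (A1)–(A3), and let $\Psi_V(\mathcal A)$ be a CLM set with respect to the bounded open set $V$. Then*

*(a) $\varphi_V(\mathcal A_n)\to\varphi_V(\mathcal A)$;*

*(b) $\sup_{x\in\Psi_V(\mathcal A_n)}\operatorname{dist}(x,\Psi_V(\mathcal A))\to0$;*

*(c) $\Psi_V(\mathcal A_n)$ is a CLM set with respect to $V$ for all large $n$.*

*Proof.* By (A1), $\varphi_n\le\varphi$. For any $t<\varphi$, the lemma with $C=K$ gives $\varphi_n\ge t$ for large $n$, and (a) follows.

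Let $U$ be an open set containing $\Psi_V(\mathcal A)$. Then $f>\varphi$ on the compact set $K\setminus U$. By the lemma, for large $n$,

$$f_n>\varphi\ge\varphi_n\quad\text{on }K\setminus U, \tag{2.1}$$

so that $\Psi_V(\mathcal A_n)\subseteq U$. Taking $U=\{x\mid\operatorname{dist}(x,\Psi_V(\mathcal A))<\epsilon\}$ for arbitrary $\epsilon>0$ gives (b), and taking $U=V$ gives (c). □

*Remark 2.1.* The CLM hypothesis is used only for (c). The solution sets are non-empty, because $f$ and $f_n$ are suprema of lower semicontinuous functions on the compact set $K$, but the proof does not rely on this.

*Remark 2.2.* The proof in [7] treats the three parts in succession. For (a) it selects minimizers of the approximating problems and passes to a limit. For (b) it passes to a second limit, using a nearly worst distribution at an accumulation point together with (a). For (c) it combines (b) with closedness of $\Psi_V(\mathcal A)$.

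The epi-convergence route, written out in full, begins with the limit passage of Lemma 2.1 and the inequality $f_n\le f$. It then takes four further steps:

1. Select minimizers, or near-minimizers, of the $f_n$.
2. Show that along a convergent subsequence their values tend to $\varphi$ and their limit is optimal.
3. Return from subsequences to the whole sequence in (a) and to the supremum in (b).
4. Separate $\Psi_V(\mathcal A)$ from the complement of $V$ to obtain (c).

Here these steps are replaced by substitutions into the lemma, whose proof contains the only extraction of a subsequence. No part of the proposition depends on another.

*Remark 2.3.* Inequality (2.1) gives more than (b). The sets $\{x\in K\mid f_n(x)\le\varphi\}$ contain both $\Psi_V(\mathcal A_n)$ and $\Psi_V(\mathcal A)$, and they eventually lie in every neighbourhood of the latter. They therefore converge to $\Psi_V(\mathcal A)$ in Hausdorff distance. For general epi-convergent sequences one must let the level vary with $n$ to recover a level set of the limit [1]. It is (A1) that allows the level to stay fixed.

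The second stability result of Riis and Andersen [7, Proposition 2.2] concerns finite classes, for which (A1) may fail. It follows from the same lemma if the level is raised slightly.

**Proposition 2.2.** *Let $\mathcal A=\{\mu^1,\dots,\mu^k\}$ and $\mathcal A_n=\{\mu^1_n,\dots,\mu^k_n\}$, with $\mu^j_n\xrightarrow{w}\mu^j$ for each $j$. Suppose that $\mathcal Q$ is continuous at every point of $X\times\mathcal A$ and that $\Psi_V(\mathcal A)$ is a CLM set with respect to the bounded open set $V$. Then (a)–(c) hold.*

*Proof.* Assumptions (A2) and (A3) hold, $f$ is finite and continuous on $K$, and $f_n\to f$ pointwise on $K$. Thus $\limsup\varphi_n\le f(x)$ for every $x\in K$, so $\limsup\varphi_n\le\varphi$. The lemma with $C=K$ gives (a) as before.

If $U\supseteq\Psi_V(\mathcal A)$ is open, continuity and compactness yield $t>\varphi$ with $f>t$ on $K\setminus U$. For large $n$ we then have $f_n>t>\varphi_n$ on $K\setminus U$, so $\Psi_V(\mathcal A_n)\subseteq U$. The same two choices of $U$ give (b) and (c). □

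*Remark 2.4.* For completeness we record the standard argument for the quantitative result [7, Proposition 2.3]. Let $D$ be a distance on $\mathcal P(\mathbb R^N)$ with associated Hausdorff distance $D_H$. Suppose that, for some $L,p,\delta>0$,

$$|\mathcal Q(x,\mu)-\mathcal Q(x,\nu)|\le L\,D(\mu,\nu)^p\quad\text{whenever }x\in X\text{ and }D(\mu,\nu)<\delta.$$

If $D_H(\mathcal A,\mathcal B)<r<\delta$, each $\mu\in\mathcal A$ is within $r$ of a member of $\mathcal B$, so $\mathcal Q(x,\mu)\le\sup_{\nu\in\mathcal B}\mathcal Q(x,\nu)+Lr^p$. Take the supremum over $\mu$ and the infimum over $x\in K$, and let $r\downarrow D_H(\mathcal A,\mathcal B)$. This gives

$$\varphi_V(\mathcal A)\le\varphi_V(\mathcal B)+L\,D_H(\mathcal A,\mathcal B)^p,$$

and the same holds with $\mathcal A$ and $\mathcal B$ exchanged.

## 3 Discretization of Recourse Models

We now consider the two-stage objective

$$\mathcal Q(x,\mu):=cx+\int_\Xi\Phi(x,\xi)\,\mu(d\xi), \tag{3.1}$$

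where $c\in\mathbb R^{n_1}$ and $\Phi$ is the second-stage value function. With integer recourse and discrete distributions, $\mathcal Q$ need not be continuous. For example, if

$$\Phi(x,\xi)=\min\{y\mid y\ge x+\xi,\ y\in\mathbb Z_+\}$$

and $\mu$ is the point mass at $1/2$, then $\mathcal Q(\cdot,\mu)$ jumps at $x=1/2$. Such models fall outside the hypotheses of [7, Proposition 2.1]. The argument of Section 2 still applies under the following assumptions.

**(B1)** The set $\Xi\subseteq\mathbb R^N$ is compact, $g_1,\dots,g_\ell$ are continuous on $\Xi$, and $\mathcal A$ consists of the probability measures on $\Xi$ with $\int g_i\,d\mu\le\alpha_i$ for all $i$. Some $\mu^0\in\mathcal A$ satisfies all these inequalities strictly.

**(B2)** $\mathcal A_n=\{\mu\in\mathcal A\mid\mu(\Xi_n)=1\}$, where the sets $\Xi_n\subseteq\Xi$ are finite and non-empty, and $\operatorname{dist}(\xi,\Xi_n)\to0$ for every $\xi\in\Xi$.

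**(B3)** $\Phi$ is bounded and lower semicontinuous on $K\times\Xi$.

The proof below uses two standard devices, rounding to the nearest grid point and mixing with a strictly feasible measure. For discretization of moment classes we refer to Xu, Liu and Sun [14], and for much more general Fatou inequalities to Feinberg, Kasyanov and Royset [4].

**Proposition 3.1.** *Let $\mathcal Q$ be given by (3.1), assume (B1)–(B3), and let $\Psi_V(\mathcal A)$ be a CLM set with respect to the bounded open set $V$. Then $\mathcal A_n\ne\emptyset$ for large $n$, and (a)–(c) hold.*

*Proof.* Enumerate $\Xi_n$, and let $r_n(\xi)$ be the first of its points nearest to $\xi$. The map $r_n$ is Borel measurable and $r_n(\xi)\to\xi$. Suppose that $\nu\in\mathcal A$ satisfies the moment inequalities strictly, and let $\nu_n$ be its image under $r_n$. By bounded convergence,

$$\int g_i\,d\nu_n=\int g_i(r_n(\xi))\,\nu(d\xi)\to\int g_i\,d\nu<\alpha_i,$$

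so $\nu_n\in\mathcal A_n$ for large $n$. The choice $\nu=\mu^0$ proves the first assertion.

Since (A1) holds, the proof of Proposition 2.1 applies once the conclusion of Lemma 2.1 is verified for compact $C\subseteq K$. As there, it suffices to show that $f(x)\le t$ whenever $x_n\to x$ in $K$ and $f_n(x_n)\le t$ along a subsequence.

Fix $\mu\in\mathcal A$ and $0<\lambda<1$. The measure $\nu=(1-\lambda)\mu+\lambda\mu^0$ satisfies the moment inequalities strictly. By (B3) and Fatou's lemma, along the subsequence,

$$\mathcal Q(x,\nu)\le\liminf\Big(cx_n+\int\Phi(x_n,r_n(\xi))\,\nu(d\xi)\Big)=\liminf\mathcal Q(x_n,\nu_n)\le t.$$

The left-hand side equals $(1-\lambda)\mathcal Q(x,\mu)+\lambda\mathcal Q(x,\mu^0)$. Letting $\lambda\downarrow0$ gives $\mathcal Q(x,\mu)\le t$, and hence $f(x)\le t$. □

*Remark 3.1.* Assumption (B3) holds for the integer recourse function

$$\Phi(x,\xi)=\min\{qy\mid Wy\ge h+Tx,\ y\in\mathbb Z_+^{n_2}\},\qquad\xi=(h,T),$$

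if $\Xi$ is compact, $q$ is fixed, $W$ is integral, and the minimum is finite for every right-hand side. Indeed, $\Phi$ is then a non-decreasing function of the componentwise ceiling $\lceil h+Tx\rceil$. This vector takes finitely many values on $K\times\Xi$, so $\Phi$ is bounded. Moreover, $\lceil z'\rceil\ge\lceil z\rceil$ for all $z'$ sufficiently close to $z$, so $\Phi$ is lower semicontinuous.

*Remark 3.2.* Strict feasibility cannot simply be dropped from (B1). If $\Xi=[0,1]$ and the only constraint is $\int\xi\,\mu(d\xi)\le0$, then $\mathcal A$ consists of the point mass at $0$. The grids $\Xi_n=\{1/n,2/n,\dots,1\}$ then give $\mathcal A_n=\emptyset$ for every $n$.

## 4 Conclusions

Under (A2) and (A3), a strict lower bound for the worst-case cost on a compact set eventually holds for the approximating costs as well (Lemma 2.1). For inner approximations, applying this at levels below the optimal value gives convergence of values, and applying it at the optimal value gives both statements about solutions. That is the whole proof of the theorem of Riis and Andersen (Proposition 2.1). A slightly higher level handles finite classes with continuous objective (Proposition 2.2). Since the main argument needs only lower semicontinuity, it also covers the discretization of recourse models satisfying (B1)–(B3), including the integer models of Remark 3.1 (Proposition 3.1).
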